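# How to Price Unequal Substitutes in the Cloud, With and Without Randomness

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An index or a materialized view is paid for once and can serve many cloud users. Such optimizations often replace one another, but with different speed-ups for different users. Choosing among them is then NP-hard, and each user has many private values to lie about.

We study the offline problem with $n$ users, $m$ optimizations with fixed costs, and gross-substitutes valuations. We first give a randomized polynomial-time mechanism that is truthful, individually rational and cost-recovering for every outcome of its coins. Its expected social cost is $O(\log nm)$ times the optimum. This order is optimal when $m$ is polynomial in $n$.

We then remove the coins. For succinctly described instances of $s$ bits, we give a deterministic truthful mechanism with ratio $O(\log^4 s)$, which may run a deficit. Given any number $B>0$, a variant always recovers its costs, and has social cost $O(B\log^6 s)$ whenever the optimum is at most $B$. Both run in polynomial time from a fixed table of polynomial size, whose existence we prove by the probabilistic method.

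## 1. INTRODUCTION

A cloud data service must decide which indexes, views and replicas to build, who may use them, and who pays. Upadhyaya, Balazinska and Suciu [25] cast this as a cost-sharing problem. Their mechanisms cover two extremes. Either the values of optimizations add up, or a user names a set of optimizations that are all worth exactly the same to her. They measure efficiency by experiment.

Most substitutes lie between these extremes. A view and an index may both accelerate a query, by different amounts. Dobzinski and Ovadia [9] handle arbitrary valuations with their *Potential Mechanism*. It is truthful, recovers its costs, and approximates the *social cost* (money spent plus value forgone) within $H_n=\sum_{k\le n}1/k$. However, it must solve an optimization problem exactly, and that problem is NP-hard even if each user wants only one optimization. They ask whether computationally efficient mechanisms with good guarantees exist.

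There are two obstacles. First, the problem contains set cover, which costs a logarithmic factor, and truthful cost recovery costs another [8]. A direct combination multiplies the two. Second, the standard way to use an approximation algorithm truthfully is to run it on a random sample of users and apply the result to the others. No fixed sample represents every input, so this method appears to need randomness.

We address both obstacles for gross-substitutes valuations, a class that includes both models of [25]. We make three contributions.

We first give the $\mathrm{Subst}^{Rand}$ Mechanism (Sections 4 and 5). It learns a random ranking of the optimizations from one half of the users and sells prefixes of that ranking to the other half. It is truthful and cost-recovering for every outcome of its coins, and its expected ratio is $O(\log nm)$. The logarithms add because the distribution of the ranking is unchanged when a random optimization is moved to its front.

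Second, we give the deterministic $\mathrm{Subst}^{Det}$ Mechanism (Section 6). It simulates polynomially many fixed samples. Each user joins the simulation that scores best on the part that was not trained on her bid. Users may disagree, but we show that only logarithmically many simulations are ever joined. For succinct valuations this gives a polylogarithmic ratio. The mechanism uses a non-explicit table, and it needs an estimate of the optimum to achieve cost recovery along with this ratio. A wrong estimate harms only efficiency.

Third, we delimit these results (Section 7). A logarithmic ratio is known to be necessary. We show that for general submodular valuations, no ratio $o(n)$ is possible with polynomial communication, even when users are honest.

To our knowledge, no truthful, cost-recovering, polynomial-time mechanism with a polylogarithmic ratio was previously published even for unit-demand users.

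## 2. MOTIVATING USE-CASE

Consider analysts who query a common dataset. Each query plan uses the best structure available to it. Two natural pricing rules fail in this setting.

EXAMPLE 1. *The rule of [25] for equal substitutes serves users with the optimization of lowest cost-share first. Suppose we apply it to unequal values. An index costs 4 and a view costs 6. Ann, the only user, values them at 5 and 20. She receives the index, for a utility of 1. If she hides her interest in the index, she receives the view, for a utility of 14.*

EXAMPLE 2. *Let users buy at cost, one after another, and give away whatever has already been built. This rule is truthful. Suppose that each of $n$ analysts gets value 2 from either a personal index of cost 0.99 or a common view of cost 1. Everyone buys her index, so the group spends $0.99n$ where 1 would do.*

## 3. A MECHANISM DESIGN PROBLEM

There are users $I=\{1,\dots,n\}$, with $n\ge2$, and optimizations $J=\{1,\dots,m\}$. All users are present for the same period. An outcome grants each user $i$ a set $Z_i\subseteq J$, and she can use only that set. For a vector $q$, we write $q(X)=\sum_{j\in X}q_j$.

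**Values to Users.** User $i$ has a private monotone valuation $v_i:2^J\to\mathbb Q_{\ge0}$ with $v_i(\emptyset)=0$. A set is *demanded* at prices $p$ if it attains $U_i(p)=\max_X\,(v_i(X)-p(X))$. We assume that $v_i$ is *gross substitutes* (GS): if $X$ is demanded and some prices rise, then some set demanded at the new prices contains all members of $X$ whose prices did not change. Examples are additive valuations, unit-demand valuations $v_i(X)=\max_{j\in X}v_{ij}$, assignment valuations, and weighted matroid ranks.

We use two known facts about GS valuations. A demanded set can be found with polynomially many value queries [22]. Also, $U_i$ is submodular in the prices [3]:
$$U_i(p\wedge p')+U_i(p\vee p')\le U_i(p)+U_i(p').$$

**Cost to the Cloud.** Optimization $j$ has a public rational cost $C_j>0$, and an outcome costs $C(\bigcup_i Z_i)$. For $y\in\mathbb R^J_{\ge0}$, we write $C(y)=\sum_jC_jy_j$.

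**Payments.** A user's utility is her value minus her payment. All our payments are nonnegative. A deterministic mechanism is:

- *truthful* if reporting $v_i$ maximizes this utility, whatever the others report;
- *individually rational* if truthful users have nonnegative utility;
- *cost-recovering* if the payments always sum to at least the cost.

We require a randomized mechanism to have these properties for every outcome of its coins. Running times are polynomial in $n$, $m$ and the bit length of the numbers. A value query, or a draw from an explicit rational distribution, counts as one step.

**Social Cost.** Let $d_i(X)=v_i(J)-v_i(X)$ and $D(T)=\sum_id_i(T)$. Following [9, 24], the social cost of an outcome is
$$C\Big(\bigcup_iZ_i\Big)+\sum_id_i(Z_i).$$
Its minimum is $\mathrm{OPT}=\min_T\,(C(T)+D(T))$. The *total utility* of [25] equals the constant $\sum_iv_i(J)$ minus the social cost.

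**Private Purchases.** Our mechanisms give each user a shared set $S$ and let her buy anything else at its full cost. Her *loss* is
$$\ell_i(S)=\min_X\,\big(d_i(S\cup X)+C(X)\big).$$
The social cost is at most the sum of the losses plus the cost of the union of the shared sets.

The function $\ell_i$ is nonnegative, nonincreasing and at most $d_i$. Let $\Delta_{ij}(S)=\ell_i(S)-\ell_i(S\cup\{j\})$. Since the user can buy $j$,
$$0\le\Delta_{ij}(S)\le\min\{C_j,\ell_i(S)\}.\tag{1}$$
We have $\ell_i(S)=v_i(J)-U_i(p)$, where $p_j=0$ on $S$ and $p_j=C_j$ elsewhere. By the two facts above, $\ell_i$ is computable in polynomial time and is supermodular. In particular,
$$\ell_i(S)-\ell_i(S\cup X)\le\sum_{j\in X}\Delta_{ij}(S).\tag{2}$$

## 4. A MECHANISM FOR RANKED OPTIMIZATIONS

In this section the cloud is handed a ranking of the optimizations. Section 5 shows how to find a good one.

### 4.1 Background: Potential Mechanism

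The Potential Mechanism [9] is the VCG mechanism with the true cost replaced by the potential of Hart and Mas-Colell [16]. An optimization with $u$ users counts as $C_jH_u$. Each of these users adds $C_j/u$ to the potential and pays at least that much, so together they cover $C_j$.

### 4.2 Prefix Mechanism

We change this mechanism in two ways. We share only prefixes of a ranking, which makes exact optimization tractable. We also raise the potential by $H_n$ times the true cost, which keeps spending low. Let $\psi(0)=0$ and $\psi(u)=H_n+H_u$ for $u\ge1$. For shared sets $S=(S_i)$, define
$$\Phi(S)=\sum_jC_j\,\psi(u_j),\qquad u_j=|\{i:j\in S_i\}|.$$

---
**Mechanism 1. Prefix Mechanism.**

**Input:** A group $G\subseteq I$ with its bids; a ranking $\sigma$ of a subset of $J$.

1. Choose possibly empty prefixes $(S_i)_{i\in G}$ of $\sigma$ that minimize $\sum_{i\in G}\ell_i(S_i)+\Phi(S)$. Call the minimum $\Gamma(\sigma)$.
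2. For each $i\in G$, let $\Gamma_{-i}$ be the same minimum for the group $G\setminus\{i\}$.
3. Grant user $i$ the set $S_i\cup X_i$, where $X_i$ attains $\ell_i(S_i)$.
4. Charge her $C(X_i)+p_i$, where $p_i=\Phi(S)+\sum_{k\in G\setminus\{i\}}\ell_k(S_k)-\Gamma_{-i}$.

---

### 4.3 Properties

PROPOSITION 1. *For a fixed ranking, the Prefix Mechanism is truthful, individually rational and cost-recovering, and it runs in polynomial time.*

PROOF. Whatever user $i$ reports, her true utility is
$$v_i(J)+\Gamma_{-i}-\Big[d_i(S_i\cup X_i)+C(X_i)+\sum_{k\ne i}\ell_k(S_k)+\Phi(S)\Big].$$
The first two terms do not depend on her report, and the true report minimizes the bracket. The minimum is at most $\Gamma_{-i}+\ell_i(\emptyset)\le\Gamma_{-i}+v_i(J)$, so her utility is nonnegative.

The other users' prefixes are feasible for $\Gamma_{-i}$. Hence $p_i$ is at least her marginal contribution to $\Phi$, which is at least $\sum_{j\in S_i}C_j/u_j$. These amounts sum to $C(\bigcup_iS_i)$. Private purchases pay for themselves.

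Finally, encode a choice of prefixes as the set $\{(i,j):j\in S_i\}$. These sets are closed under union and intersection. On them, $\sum_i\ell_i(S_i)$ is modular, because the prefixes form a chain. The potential is submodular, because $\psi$ is concave. Steps 1 and 2 therefore minimize a submodular function over an explicit lattice family, which takes polynomial time [14]. □

*Fractional loss.* We measure the quality of weights $y\in\mathbb R_{\ge0}^J$ for user $i$ by a linear program in the variables $(w,q)$:
$$\phi_i(y)=\max\big\{\,w-q\cdot y\ :\ w\le d_i(X)+q(X)\ \ \forall X\subseteq J,\quad 0\le q_j\le\min\{C_j,w\}\ \ \forall j\,\big\}.\tag{3}$$
The function $\phi_i$ is convex. It is nonnegative because $(0,0)$ is feasible.

Fix a set $S$, and take $w=\ell_i(S)$ and $q_j=\Delta_{ij}(S)$. This pair is feasible by (1), (2) and $\ell_i(S\cup X)\le d_i(X)$. Thus
$$\ell_i(S)\le\phi_i(y)+\sum_jy_j\Delta_{ij}(S)\qquad\text{for all }S.\tag{4}$$

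*Random rankings.* Give each $j$ with $y_j>0$ an independent exponential clock of rate $y_j$. A *$y$-random ranking* lists these optimizations in the order in which their clocks ring. Equivalently, draw optimizations independently with probabilities proportional to $y$, and list them by first appearance. The ranking can be generated by at most $m$ draws without replacement. Let $R_t$ be the prefix that has rung by time $t$.

PROPOSITION 2. *For $t=H_n$ and every user $i$, we have $\mathbb E\,C(R_t)\le H_nC(y)$ and $\mathbb E\,\ell_i(R_t)\le\phi_i(y)+C(y)/n$.*

PROOF. The first bound follows from $1-e^{-ty_j}\le ty_j$. For the second, let $x(t)=\mathbb E\,\ell_i(R_t)-\phi_i(y)$. By (4),
$$x'(t)=-\mathbb E\sum_jy_j\Delta_{ij}(R_t)\le-x(t).$$
By (4) and (1), $x(0)\le C(y)$. Hence $x(H_n)\le e^{-H_n}C(y)\le C(y)/n$. □

PROPOSITION 3. *With a $y$-random ranking, the expected social cost of the Prefix Mechanism on the group $G$ is at most $\sum_{i\in G}\phi_i(y)+4H_nC(y)$.*

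PROOF. If $y=0$, the claim follows from (4). Otherwise, write $H=H_n$ and $\phi=\sum_{i\in G}\phi_i(y)$. Let $\Lambda=\sum_{i\in G}\ell_i(S_i)$ be the loss of the chosen prefixes.

*Bounding the loss.* Let $\sigma^j$ be $\sigma$ with $j$ moved to the front. Each set $S_i\cup\{j\}$ is a prefix of $\sigma^j$. Giving $j$ to everyone raises $\Phi$ by at most $2HC_j$. Therefore
$$\Gamma(\sigma^j)\le\Gamma(\sigma)-\sum_{i\in G}\Delta_{ij}(S_i)+2HC_j.$$
Now draw $j$ independently of $\sigma$, with probability proportional to $y_j$. This prepends one more independent draw to the sequence that defines $\sigma$, so $\sigma^j$ and $\sigma$ have the same distribution. The two $\Gamma$ terms cancel in expectation, leaving
$$\mathbb E\sum_{i\in G}\sum_jy_j\Delta_{ij}(S_i)\le2H\,C(y).$$
By (4), $\mathbb E\,\Lambda\le\phi+2H\,C(y)$.

*Bounding the spending.* The mechanism could give everyone the prefix $R_H$. By Proposition 2,
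$$\mathbb E\,\Gamma\le\phi+(1+2H^2)\,C(y).$$
The shared sets cost at most $\Phi(S)/(1+H)=(\Gamma-\Lambda)/(1+H)$. The social cost is therefore at most $(H\Lambda+\Gamma)/(1+H)$. Its expectation is at most
$$\phi+\frac{4H^2+1}{1+H}\,C(y)\le\phi+4H\,C(y).\qquad\square$$

## 5. A RANDOMIZED MECHANISM FOR SUBSTITUTES

### 5.1 $\mathrm{Subst}^{Rand}$ Mechanism

We need weights that make the bound of Proposition 3 small, and we must find them without reading the bids of $G$. We learn them from other users by multiplicative updates.

---
**Mechanism 2. Learn** (a subroutine).

**Input:** The bids of a sequence of users $i_1,\dots,i_a$; the size $b$ of the group to be served.

1. Set $\varepsilon=1/(nm)$, $\theta=4H_n/b$ and $y^1=0$.
2. For $t=1,\dots,a$, find an optimal vertex $(w^t,q^t)$ of program (3) for $\phi_{i_t}(y^t)$, and set
$$y_j^{t+1}=\frac{y_j^t+(y_j^t+\varepsilon)\,q_j^t/C_j}{1+\theta}\qquad(j\in J).$$
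3. Return $y=(y^1+\dots+y^a)/a$.

---

Finding a demanded set at prices $q$ separates the constraints of (3), so the ellipsoid method finds an optimal vertex in polynomial time [14]. The feasible polytope does not depend on $y^t$. Each update thus adds only polynomially many bits to the weights.

---
**Mechanism 3. $\mathrm{Subst}^{Rand}$ Mechanism.**

1. Order the users uniformly at random. Split the sequence after position $\lfloor n/2\rfloor$.
2. For each of the two halves $G$:
   - run Learn on the other half, with $b=|G|$, to obtain $y$;
   - run the Prefix Mechanism on $G$ with a $y$-random ranking.
3. Build every optimization granted to some user.

---

### 5.2 Properties

Let $\lambda=12\log_2(nm)$.

PROPOSITION 4. *Draw a uniformly random sequence of $a+b$ distinct users, where $1\le b\le2a$. Run Learn on the first $a$ users, and let $G$ be the last $b$. For every $T\subseteq J$,*
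$$\mathbb E\Big[\sum_{i\in G}\phi_i(y)+4H_nC(y)\Big]\le\Big(1+\frac1n\Big)\frac bn\,D(T)+\lambda\,C(T).$$

PROOF. We first prove a bound for every sequence. The update gives
$$(1+\theta)\,C(y^{t+1})=C(y^t)+q^t\cdot y^t+\varepsilon q^t(J).$$
Summing over $t=1,\dots,a$ and using $y^1=0$,
$$\sum_tq^t\cdot y^t\ge C(y^{a+1})+\theta\sum_tC(y^t)-\varepsilon\sum_tq^t(J).\tag{5}$$

The update also gives
$$y_j^{t+1}+\varepsilon\ge(y_j^t+\varepsilon)\,\frac{1+q_j^t/C_j}{1+\theta}.$$
We use three elementary inequalities: $1+x\ge2^x$ on $[0,1]$, $1+\theta\le2^{3\theta/2}$, and $\log_2(x+\frac12)\le x$ for $x\ge0$. Since $\varepsilon\le\frac12$, they yield
$$\sum_t\frac{q_j^t}{C_j}\le\log_2\frac{y_j^{a+1}+\varepsilon}{\varepsilon}+\tfrac32a\theta\le y_j^{a+1}+\log_2(nm)+\tfrac32a\theta.$$
Multiply by $C_j$ and sum over $j\in T$:
$$\sum_tq^t(T)\le C(y^{a+1})+\big(\log_2(nm)+\tfrac32a\theta\big)\,C(T).\tag{6}$$

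Feasibility in (3) gives $w^t\le d_{i_t}(T)+q^t(T)$. It also gives
$$\varepsilon q^t(J)\le\frac{w^t}{n}\le\frac{d_{i_t}(T)+C(T)}{n}.$$
Since $\phi_{i_t}(y^t)=w^t-q^t\cdot y^t$, inequalities (5) and (6) imply
$$\sum_t\big[\phi_{i_t}(y^t)+\theta C(y^t)\big]\le\Big(1+\frac1n\Big)\sum_td_{i_t}(T)+\Big(\log_2(nm)+\tfrac32a\theta+\frac an\Big)C(T).\tag{7}$$

Now take expectations. The vector $y^t$ depends only on $i_1,\dots,i_{t-1}$. Given these users, both $i_t$ and the user in any fixed position of $G$ are uniform among the remaining users. Hence
$$\mathbb E\sum_{i\in G}\phi_i(y^t)=b\,\mathbb E\,\phi_{i_t}(y^t).$$
By convexity of $\phi_i$, and because $b\theta=4H_n$, the left side of the proposition is at most $b/a$ times the expected left side of (7).

Finally, $\mathbb E\sum_td_{i_t}(T)=(a/n)D(T)$. The resulting coefficient of $C(T)$ is at most $2\log_2(nm)+6H_n+1$. This is at most $\lambda$, since $H_n\le\frac32\log_2n$ for $n\ge2$. □

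THEOREM 1. *For GS valuations, $\mathrm{Subst}^{Rand}$ runs in polynomial time. It is truthful, individually rational and cost-recovering for every outcome of its coins. For every $T\subseteq J$, its expected social cost is at most*
$$\Big(1+\frac1n\Big)D(T)+24\log_2(nm)\,C(T).$$
*In particular, it is at most $24\log_2(nm)\cdot\mathrm{OPT}$.*

PROOF. Fix the coins, using separate coins for the two rankings. A user's set and payment come from the Prefix Mechanism of her own half, whose ranking does not depend on her bid. Proposition 1 then gives the three properties and the running time. Overlap between the halves only lowers the cloud's cost. For the bound, apply Propositions 3 and 4 to each half and add. □

In the terms of [25], the expected total utility is at least $\sum_iv_i(T)-24\log_2(nm)\,C(T)-D(T)/n$, for every $T$.

## 6. DETERMINISTIC MECHANISMS FOR SUBSTITUTES

One could try many samples and keep the best outcome. That rule is not truthful, because a user could spoil the samples that she trains in order to favor one that she prefers. We instead let each user compare the samples by scores that she cannot spoil.

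We now assume that valuations have finite descriptions, from which a value query can be answered in polynomial time. Explicit unit-demand and assignment valuations are examples. We fix $n$, $m$ and a bound $s\ge\max\{n,m\}$ on the bit length of an instance, meaning its costs and valuations.

### 6.1 $\mathrm{Subst}^{Det}$ Mechanism

**Runs.** Let $h=\lfloor\log_2n\rfloor$ and $e_k=\lfloor n/2^{h-k}\rfloor$ for $0\le k\le h$. An ordering of the users divides them into blocks. Block 0 is the first user. For $k\ge1$, block $k$ occupies positions $e_{k-1}+1,\dots,e_k$, so it has at most $2e_{k-1}$ users. The *last block*, block $h$, has $\lceil n/2\rceil$ users.

Choose an integer $Q=2^{\mathrm{poly}(s)}$ such that, on instances of at most $s$ bits, every nonzero weight returned by Learn is at least $1/Q$. Such a $Q$ exists because Learn runs in polynomial time.

A *run* consists of an ordering of the users and thresholds $\omega_j\in\{0,\frac1Q,\dots,\frac{Q-1}Q\}$ for $j\in J$. For block $k\ge1$ of run $r$, apply Learn to all users in earlier blocks, with $b$ equal to the size of block $k$. The resulting weights $y$ define the *bundle*
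$$R_{rk}=\{j:\omega_j<H_ny_j\}.$$
Set $R_{r0}=\emptyset$.

The mechanism has a fixed *table* of $N=8s$ runs. Put
$$\kappa=\lceil\log_2(4nN)\rceil,\qquad\mu=(h+1)\lceil\lambda\rceil.$$

**Price Tags.** Each bundle has a tag $\tau_{rk}$. There are two versions.

- *Without an estimate*, $\tau_{rk}=C(R_{rk})$.
- *With an estimate $B>0$*, every tag equals $K=8\kappa\mu B$. In addition, we replace $R_{rk}$ by $\emptyset$ if the original bundles $R_{r1},\dots,R_{rk}$ have costs summing to more than $4\mu B$.

In both versions $\tau_{rk}\ge C(R_{rk})$. The bundle and its tag depend only on bids in earlier blocks of the run.

**Scores.** Let $g_i(R)=\ell_i(\emptyset)-\ell_i(R)$ be the *gain* of user $i$ from a bundle $R$. The *surplus* of block $k$ in run $r$ is
$$f_{rk}=\max_{W\subseteq\text{block }k}\Big[\sum_{i\in W}g_i(R_{rk})-\tau_{rk}H_{|W|}\Big]\ge0,\tag{8}$$
where $H_0=0$. Sorting the gains solves this problem. Let $W_{rk}$ be a maximizer, chosen to be empty when $f_{rk}=0$.

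If user $i$ is in block $k$ of run $r$, her *score* for that run is
$$F_i(r)=f_{r0}+\dots+f_{rk}.$$
The score omits the later blocks, whose bundles were learned from her bid. The *full score* is $F(r)=f_{r0}+\dots+f_{rh}$, so $F(r)\ge F_i(r)$.

Split the maximum in (8) for her block according to whether $i\notin W$ or $i\in W$. This gives
$$F_i(r)=\max\{\alpha_{ir},\ \beta_{ir}+g_i(R_{rk})\},\tag{9}$$
where neither $\alpha_{ir}$ nor $\beta_{ir}$ depends on her bid. Removing $i$ from $W$ cannot increase the subtracted term, so $\alpha_{ir}\ge\beta_{ir}$. Let $\alpha_i=\max_r\alpha_{ir}$.

---
**Mechanism 4. $\mathrm{Subst}^{Det}$ Mechanism.**

**Input:** The bids; the table; optionally an estimate $B$.

1. Compute all bundles $R_{rk}$, surpluses $f_{rk}$ and sets $W_{rk}$.
2. For each user $i$:
   - She *joins* the run $r$ that maximizes $F_i(r)$, with ties going to the smallest index. Let $k$ be her block in that run.
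   - If $i\in W_{rk}$, her shared set is $R_{rk}$ and she pays $\alpha_i-\beta_{ir}$. Otherwise her shared set is empty and free.
   - She also receives her optimal private purchases and pays their cost.
3. Build every optimization granted to some user.

---

### 6.2 Properties

*Truthful.* This property does not depend on the table.

PROPOSITION 5. *For every table, both versions of $\mathrm{Subst}^{Det}$ are truthful and individually rational.*

PROOF. Consider the following menu for user $i$. She may take the empty set for free. Alternatively, for any run $r$, she may take the bundle of her block at the price $\alpha_i-\beta_{ir}\ge0$. In either case she may add private purchases. This menu does not depend on her bid.

By (9), the largest gain minus price on the menu is $\max_rF_i(r)-\alpha_i$. Let $r$ be the run she joins and $k$ her block.

- If $i\in W_{rk}$, then $F_i(r)=\beta_{ir}+g_i(R_{rk})$. Her bundle attains the maximum.
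- If $i\notin W_{rk}$, then $F_i(r)=\alpha_{ir}\le\alpha_i$. The maximum is zero, and the empty set attains it.

She thus receives the option that is best according to her bid. The menu includes receiving nothing and paying nothing. □

*Choosing the table.* For a given instance and run $r$, use the original bundles, before any replacement, to define
$$Y_r=\sum_{k=0}^h\Big[C(R_{rk})+\sum_{i\in\text{block }k}\ell_i(R_{rk})\Big].$$

PROPOSITION 6. *With probability $1-O(s^{-2})$, a table of $N$ independent uniformly random runs has both of the following properties.*

*(T1) For any $\kappa$ runs of the table, fewer than $\kappa$ users lie outside the last block in all of them.*

*(T2) For every GS instance of at most $s$ bits and every user $i$, some run $r$ of the table has $i$ in its last block and has $Y_r\le4\mu\,\mathrm{OPT}$.*

*In particular, such a table exists.*

PROOF. In one random run, $\kappa$ given users all lie outside the last block with probability at most $2^{-\kappa}$. So (T1) fails with probability at most
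$$N^\kappa n^\kappa2^{-\kappa^2}\le4^{-\kappa}.$$

For (T2), fix an instance and a set $T$ attaining OPT. Consider block $k\ge1$ of a random run, and condition on the ordering. The bundle contains each $j$ independently, with a probability between $\min\{1,H_ny_j\}$ and $2H_ny_j$. It can therefore be coupled to contain the set $R_{H_n}$ of Proposition 2. Hence the block's expected contribution to $Y_r$ is at most
$$\sum_{i\in\text{block }k}\phi_i(y)+(2H_n+1)\,C(y).$$
Since $2H_n+1\le4H_n$, Proposition 4 bounds the average of this quantity over orderings. Block 0 contributes at most $D(T)/n+C(T)$ in expectation, because its user could buy $T$. Summing over the blocks,
$$\mathbb E\,Y_r\le2D(T)+(h\lambda+1)\,C(T)\le\mu\,\mathrm{OPT}.$$

By Markov's inequality, $Y_r>4\mu\,\mathrm{OPT}$ has probability at most $1/4$. User $i$ is in the last block with probability at least $1/2$. So each run satisfies (T2) for this instance and user with probability at least $1/4$. A union bound over instances and users shows that (T2) fails with probability at most $n2^{s+1}(3/4)^{8s}$.

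The two failure probabilities sum to $O(s^{-2})$, and to less than 1 for every $s\ge2$. □

*Few runs are joined.* Rank the runs by decreasing full score $F(r)$, with ties going to the smaller index.

PROPOSITION 7. *If $F_i(r)=F(r)$, then user $i$ joins $r$ or a run ranked before it. Under (T1), fewer than $2\kappa$ runs are joined.*

PROOF. Suppose she joins $r'$. Then
$$F(r')\ge F_i(r')\ge F_i(r)=F(r).$$
If $F(r')=F(r)$, then her two scores are equal, and tie-breaking gives $r'\le r$. This proves the first claim.

A user in the last block of $r$ has $F_i(r)=F(r)$. So every user in the last block of one of the top $\kappa$ runs joins one of those runs. By (T1), fewer than $\kappa$ users remain, and each joins one run. □

*Cost-recovering.* A joined run may attract too few users to pay for its bundles. One block of the top run, however, pays for all of them.

PROPOSITION 8. *Under (T1), $\mathrm{Subst}^{Det}$ with any estimate $B>0$ is cost-recovering.*

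PROOF. Private purchases pay for themselves. The bundles of one run cost at most $4\mu B$. By Proposition 7, all granted bundles together cost at most $8\kappa\mu B=K$.

Let $r$ be the top-ranked run. If $F(r)=0$, then all surpluses in all runs are zero, and no bundle is granted.

Otherwise, let $k$ be the last block of $r$ with positive surplus, and let $W=W_{rk}$, which is nonempty. Every $i\in W$ has $F_i(r)=F(r)$, so she joins $r$ by Proposition 7. The set $W$ attains the second term of (9), and $W\setminus\{i\}$ is feasible for the first. Her payment therefore satisfies
$$\alpha_i-\beta_{ir}\ge\alpha_{ir}-\beta_{ir}\ge K\,(H_{|W|}-H_{|W|-1})=\frac K{|W|}.$$
The users of $W$ pay at least $K$ in total, and no other payment is negative. □

*Efficient.* We now combine these facts.

THEOREM 2. *Consider GS valuations with descriptions that support polynomial-time value queries. For all $n,m\le s$, there is a table of size $\mathrm{poly}(s)$ with which $\mathrm{Subst}^{Det}$ is deterministic, truthful, individually rational and polynomial-time. On every instance of at most $s$ bits:*

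*(a) Without an estimate, its social cost is $O(\log^4s)\cdot\mathrm{OPT}$. This version need not recover its costs.*

*(b) With any estimate $B>0$, it is cost-recovering. If $\mathrm{OPT}\le B$, its social cost is $O(\log^6s)\cdot B$.*

PROOF. Take a table from Proposition 6. There are $N(h+1)$ blocks, each processed in polynomial time. By Propositions 5 and 8, only the social cost remains to be bounded.

Let $L=\sum_i\ell_i(\emptyset)$. By (8),
$$L-F(r)=\sum_k\Big[\tau_{rk}H_{|W_{rk}|}+\sum_{i\in W_{rk}}\ell_i(R_{rk})+\sum_{i\in\text{block }k\,\setminus W_{rk}}\ell_i(\emptyset)\Big].$$
All terms are nonnegative, and $\tau_{rk}\ge C(R_{rk})$. So $L-F(r)$ bounds the losses of the users who join $r$, plus the cost of the bundles granted to them.

Let $r'$ be a joined run and $i$ a user who joins it. Take the run $r$ that (T2) provides for $i$. By Proposition 7, $L-F(r')\le L-F(r)$. We bound $L-F(r)$ by taking $W$ in (8) to be the whole block, for each $k\ge1$.

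In version (a), this gives
$$L-F(r)\le H_nY_r\le4\mu H_n\,\mathrm{OPT}.$$
In version (b), if $\mathrm{OPT}\le B$ then $Y_r\le4\mu B$, so no bundle of $r$ is replaced. Hence
$$L-F(r)\le Y_r+hKH_n\le(4\mu+8\kappa\mu hH_n)\,B.$$

Multiply each bound by $2\kappa$, which exceeds the number of joined runs. The claims follow because $\kappa$, $h$ and $H_n$ are $O(\log s)$, and $\mu=O(\log^2s)$. □

## 7. EVALUATION

We evaluate the guarantees against two lower bounds.

### 7.1 Collaboration Size

The following bound is due to Dobzinski, Mehta, Roughgarden and Sundararajan [8]. It shows that Theorem 1 has the optimal order when $m\le\mathrm{poly}(n)$. We recall the argument for our definitions.

PROPOSITION 9. *Even for $m=1$, every truthful, individually rational and cost-recovering mechanism, deterministic or randomized, has ratio $\Omega(\log n)$.*

PROOF. Let the cost be 1, so that $\mathrm{OPT}\le1$. Draw each value independently as $1/(4k)$, with $k$ uniform in $\{1,\dots,n\}$. Fix the mechanism's coins.

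Each user faces a price that does not depend on her value, so her expected payment is at most $1/(4n)$. By cost recovery, the optimization is built with probability at most $1/4$. The total value has mean $H_n/4$ and variance less than $1/9$. The expected value forgone is therefore at least $3H_n/16-1/3$. □

### 7.2 Beyond Gross Substitutes

The ratio of Theorem 1 cannot be extended to all submodular valuations. This holds even with demand queries and honest users.

PROPOSITION 10. *Let $p\ge n^2$ be prime, and let there be $m=p^2$ optimizations of cost 1. Any randomized protocol whose expected social cost is at most $(n/7)\,\mathrm{OPT}$ for all monotone submodular valuations must communicate $2^{\Omega(m^{1/4})}$ bits.*

PROOF. Identify $J$ with $\mathbb F_p^2$. Let $\mathcal A$ be the family of graphs of polynomials of degree at most $p/n$. Each graph has $p$ points, two graphs share at most $p/n$ points, and $|\mathcal A|\ge2^{p/n}\ge2^{m^{1/4}}$.

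Give each user a subfamily $\mathcal A_i\subseteq\mathcal A$. We are promised that the subfamilies either have a common member or are pairwise disjoint. Deciding which, with bounded error, takes $\Omega(|\mathcal A|/n)$ bits [13].

Let $\rho=np\,2^{np}$. Set $d_i(S)=0$ if $S=J$ or if $S$ contains a member of $\mathcal A_i$. Otherwise set $d_i(S)=\rho2^{-|S|}$. Adding any element at least halves $d_i$, so $d_i$ is nonincreasing and supermodular. Thus $v_i=\rho-d_i$ is monotone and submodular, and its values have polynomially many bits.

If there is a common member, then $\mathrm{OPT}\le p$. The protocol's social cost is then below $np/2$ with probability at least $5/7$.

If the subfamilies are disjoint, note that any $n$ distinct graphs cover more than $np/2$ points. An outcome that builds fewer than $np/2$ optimizations therefore leaves some user with $d_i\ge\rho2^{-np/2}\ge np/2$. So every outcome has social cost at least $np/2$.

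The users can announce the social cost of the outcome with polynomially many bits, and this distinguishes the two cases. □

## 8. RELATED WORK

Cost sharing with one private value per user is well understood. Moulin and Shenker [20] analyze the Shapley Value Mechanism, and Roughgarden and Sundararajan [24] introduce the social cost measure. Mechanisms for set cover and facility location [7, 19] treat the sets and the connection costs as public. Our unit-demand case contains non-metric facility location with private connection costs.

The closest work is that of Dobzinski and Ovadia [9], whose payment argument we use in Propositions 1 and 8. They allow general valuations and subadditive costs. They obtain polynomial time for supermodular valuations with submodular costs, when the potential is easy to evaluate. Birmpas, Markakis and Schäfer [4] obtain polynomial time, exact budget balance and ratio $H_n$ for submodular valuations that depend only on the number of items received. Georgiou and Swamy [11] give black-box reductions whose multi-parameter ratios, as noted in [9], are linear in the number of goods.

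Pricing each half of the users from the other half is due to Goldberg et al. [12]. Blum, Mansour and Yang [5] learn allocations under economies of scale from independently drawn unit-demand buyers. Our learner is a variant of Winnow [18] with the usual averaging of iterates. Gupta, Kehne and Levin [15] use related updates to obtain ratio $O(\log nm)$ for random-order set cover, without incentives or financing. The clock argument in Proposition 2 follows Calinescu et al. [6]. The invariance in Proposition 3 is the stationarity of the move-to-front chain [17]. Proposition 10 uses the reduction method of Nisan [21].

Aggarwal et al. [2] derandomize auctions for digital goods, where different offers to different users create no production cost. Our table is chosen as in Adleman's derandomization [1]. The new steps are the truthful choice among its runs and the bound on how many are joined. When users cannot be excluded, deterministic truthful selection of public projects faces polynomial lower bounds for submodular valuations [23]. Truthfulness in expectation avoids these bounds for sums of matroid ranks [10].

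## 9. CONCLUSIONS

For gross-substitutes users who are present at the same time, a cloud can achieve truthfulness, cost recovery and a logarithmic approximation in polynomial time. The randomized ratio has the optimal order when the number of optimizations is polynomial in the number of users. Deterministic truthful mechanisms also achieve polylogarithmic guarantees for succinct valuations.

The deterministic result falls short in two respects. We do not construct its table explicitly, and we do not know how to keep both cost recovery and the ratio without an estimate of the optimum. Our mechanisms may also collect more than they spend. They do not address the online arrivals or multiple identities considered in [25].
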